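\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oS}{\overline{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Jin}{J^{\mathrm{in}}}
\newcommand{\Jout}{J^{\mathrm{out}}}

\title[On the two signatures of a system]{On the two signatures of a system with exchangeable component states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

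\begin{abstract}
Samaniego's formula gives the reliability of every coherent system in terms of its structure signature exactly when the component states are exchangeable. We ask what then remains of the original meaning of the signature as the distribution of the rank of the fatal failure. For $n\geqslant 3$ lifetimes without ties, we first characterize the distributions of the failure order that are compatible with exchangeable states. We then fix the reliabilities of all coherent systems and show that the $k$th tails of the probability and structure signatures differ by at most the overlap of the distributions of the $k$th and $(k+1)$th failure times. For continuous marginals, this bound is sharp within a factor $4$, and asymptotically sharp as $k$ and $n-k$ grow. Finally, when all the reliabilities are those given by continuous i.i.d.\ lifetimes, the two signatures can be almost mutually singular, and their largest possible Wasserstein distance is $(\frac12+o(1))\sqrt{n\log n}$.
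\end{abstract}

\maketitle

\section{Introduction}

Take $n\geqslant 3$ components, indexed by $[n]=\{1,\ldots,n\}$, with positive lifetimes $X=(X_1,\ldots,X_n)$. \emph{All lifetime vectors in this paper have no ties}, so that the successive failure times satisfy $X_{1:n}<\cdots<X_{n:n}$ almost surely. A \emph{coherent} system is described by a nondecreasing function $\phi\colon\{0,1\}^n\to\{0,1\}$ that depends on each of its variables. We write $\Phi_n$ for the class of these functions and regard them also as functions of the set of working components. The system lifetime $T$ equals $X_{K:n}$ for a unique random index $K$.

Two vectors go by the name of signature. The \emph{probability signature} $\bp=(p_1,\ldots,p_n)$ is the distribution of $K$. The \emph{structure signature} $\bs=(s_1,\ldots,s_n)$ is the distribution that $K$ would have if the $n!$ failure orders were equally likely. Let $\cL_k$ be the family of $(n-k)$-element subsets of $[n]$ and, for $A\in\cL_k$, let $q(A)$ be the probability that $A$ is the set of survivors of the $k$th failure. By the formulas of Marichal and Mathonet \cite{MM} and Boland \cite{Bol}, the tails of the two signatures are
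\begin{equation}\label{eq:tails}
\oP_k=\sum_{j>k}p_j=\sum_{A\in\cL_k}q(A)\,\phi(A),\qquad
\oS_k=\sum_{j>k}s_j=\frac{1}{\binom nk}\sum_{A\in\cL_k}\phi(A).
\end{equation}

For continuous i.i.d.\ lifetimes we have $\bp=\bs$, and Samaniego \cite{Sam} proved that
\begin{equation}\label{eq:sam}
\Pr(T>t)=\sum_{k=1}^n s_k\,\Pr(X_{k:n}>t),\qquad t>0.
\end{equation}
Marichal, Mathonet, and Waldhauser \cite[Thm.~4]{MMW} showed that (\ref{eq:sam}) is valid for all $\phi\in\Phi_n$ if and only if $X$ has \emph{exchangeable states}, which means that the indicators of the events $(X_i>t)$ are exchangeable for each $t$ (see Dukhovny \cite{Duk} for the semicoherent case). This condition has since been studied in terms of copulas \cite{NF,NRS} and, under the name of minimal stability, in terms of conditional hazard rates \cite{FNS}.

Exchangeable states do not force $\bp=\bs$. In a discrete three-component example \cite[Example~10]{MMW}, some values of $q$ are $1/4$ instead of $1/3$. Thus the coefficients in (\ref{eq:sam}) can be correct for every system without being the probabilities that they were introduced to represent. We ask how far from these probabilities they can be. We have not found this question addressed beyond particular models.

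Exchangeability of the states, taken alone, turns out to impose very little. A distribution of the failure order is compatible with it if and only if $q$ is positive (Theorem~\ref{thm:order}). This should be compared with a result of De Santis and Spizzichino \cite{DS}, who realize every distribution of the failure order by a load-sharing model, with no requirement on the states.

We then fix all the system reliabilities. We say that $X'$ is a \emph{mimic} of $X$ if every coherent system has the same reliability function under $X'$ as under $X$. For $k\in[n-1]$, define the \emph{overlap}
$$
\omega_k=1-\sup_{E\text{ Borel}}\big|\Pr(X_{k:n}\in E)-\Pr(X_{k+1:n}\in E)\big|.
$$
It is shared by all mimics of $X$, and it equals $\int\min(f_k,f_{k+1})$ when the failure times have densities $f_1,\ldots,f_n$. Our main result (Theorem~\ref{thm:main}) states that, if $X$ has exchangeable states and continuous marginals, then
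\begin{equation}\label{eq:main}
\max\Big\{\frac14\,,\,1-\frac{8}{\min(k,n-k)^{1/3}}\Big\}\,\omega_k~\leqslant~\sup|\oP_k-\oS_k|~\leqslant~\omega_k\,,
\end{equation}
where the supremum is over all coherent systems and all mimics of $X$. Under these assumptions, the reliabilities therefore determine all probability signatures if and only if consecutive failure times have mutually singular distributions.

Finally, we consider mimics of continuous i.i.d.\ lifetimes. Here $\bp$ and $\bs$ can be at total variation distance $1-O(n^{-1/3})$ (Corollary~\ref{cor:singular}), and the largest value of $\sum_k|\oP_k-\oS_k|$ is asymptotic to $\frac12\sqrt{n\log n}$ (Theorem~\ref{thm:wass}).

We write $W(t)=\{i:X_i>t\}$ for the set of survivors at time $t$ and $N(t)=n-|W(t)|$ for the number of failures, so that $K=N(T)$. The states are exchangeable when $\Pr(W(t)=A)$ depends on $A$ only through $|A|$. Since $\Phi_n$ spans the space of set functions vanishing at $\varnothing$ \cite[Lemma~2]{MMW}, two vectors mimic each other if and only if they give $W(t)$ the same distribution for every $t$. Logarithms are natural.

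\section{Failure orders compatible with exchangeable states}

In this section we obtain a lower bound on $q$ and a method for constructing lifetimes with prescribed state distributions. Together they characterize the possible failure orders.

\begin{proposition}\label{prop:floor}
If $X$ has exchangeable states and $k\in[n-1]$, then $\omega_k<1$ and
\begin{equation}\label{eq:floor}
q(A)\geqslant\frac{1-\omega_k}{\binom nk}\,,\qquad A\in\cL_k.
\end{equation}
Consequently, $(1-\omega_k)\,\oS_k\leqslant\oP_k\leqslant(1-\omega_k)\,\oS_k+\omega_k$ for every $\phi\in\Phi_n$.
\end{proposition}

\begin{proof}
Let $\gamma_k$ be the distribution of $X_{k:n}$. As $X_{k:n}<X_{k+1:n}$ almost surely, we have $\gamma_k\neq\gamma_{k+1}$, that is, $\omega_k<1$. Let $E_A$ be the event that $A$ is the set of survivors of the $k$th failure, and consider the measures
$$
\alpha_A=\Pr(E_A,\ X_{k:n}\in\cdot\,),\qquad\beta_A=\Pr(E_A,\ X_{k+1:n}\in\cdot\,).
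$$
We have $(\alpha_A-\beta_A)((0,t])=\Pr(W(t)=A)$ for every $t$. Hence the signed measure $\alpha_A-\beta_A$ is the same for all $A\in\cL_k$. Its sum over $A$ is $\gamma_k-\gamma_{k+1}$, and so
$$
\alpha_A\geqslant(\alpha_A-\beta_A)^+=(\gamma_k-\gamma_{k+1})^+\big/\tbinom nk.
$$
Taking total masses gives (\ref{eq:floor}). To obtain the last assertion, sum (\ref{eq:floor}) over the sets with $\phi(A)=1$, and then over those with $\phi(A)=0$.
\end{proof}

Let $(\mu_t)_{0\leqslant t\leqslant 1}$ be probability distributions on $2^{[n]}$, absolutely continuous as functions of $t$, with $\mu_0([n])=\mu_1(\varnothing)=1$. A \emph{flow} for $(\mu_t)$ assigns a nonnegative integrable function $t\mapsto J_t(A,i)$ to each edge $A\to A\setminus\{i\}$, $i\in A$, in such a way that
\begin{equation}\label{eq:flow}
\mu_t'(A)=\Jin_t(A)-\Jout_t(A)
\end{equation}
for all $A$ and almost all $t$, where
$$
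\Jin_t(A)=\sum_{i\notin A}J_t(A\cup\{i\},i),\qquad\Jout_t(A)=\sum_{i\in A}J_t(A,i).
$$
The use of flows to describe monotone couplings is well known (see, e.g., \cite{GM}), and the next lemma is a version of the usual superposition principle. For a flow along a single chain it produces the product-form distribution of order statistics studied in \cite{BDDF}. We include a proof because the rates may be unbounded and ties must be excluded.

\begin{lemma}\label{lem:real}
Let $J$ be a flow for $(\mu_t)$ such that, for every $A$, we have $\Jout_t(A)=0$ for almost all $t$ with $\mu_t(A)=0$. Then there is an absolutely continuous random vector in $(0,1)^n$ for which $W(t)$ has distribution $\mu_t$ for every $t$, and
\begin{equation}\label{eq:jumps}
\Pr\big(X_i\in dt,\ W(X_i-)=A\big)=J_t(A,i)\,dt,\qquad i\in A.
\end{equation}
\end{lemma}

\begin{proof}
Start $W$ at $[n]$ and let it jump from $A$ to $A\setminus\{i\}$ at rate $J_t(A,i)/\mu_t(A)$, taken to be zero when $\mu_t(A)=0$. We argue by decreasing induction on $|A|$.

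Suppose that $A\neq\varnothing,[n]$ and that the entrance time into $A$ has the (defective) density $a(t)=\Jin_t(A)$. Put $y(t)=\mu_t(A)$. Almost everywhere on $\{y=0\}$, both $y'$ and $\Jout_t(A)$ vanish, and hence so does $a$. Thus $A$ is entered only during the component intervals $(t_0,t_1)$ of the open set $\{y>0\}$. On such an interval the total exit rate $\lambda$ is locally integrable and $y'=a-\lambda y$, whence
$$
y(t)=y(s)\,e^{-\int_s^t\lambda}+\int_s^t a(u)\,e^{-\int_u^t\lambda}\,du,\qquad t_0<s<t<t_1.
$$
We have $y(t_0)=y(t_1)=0$. Letting $t\uparrow t_1$ gives $\int_s^{t_1}\lambda=\infty$, so the process leaves $A$ before $t_1$. Letting $s\downarrow t_0$ then gives
$$
y(t)=\int_{t_0}^t a(u)\,e^{-\int_u^t\lambda}\,du=\Pr(W(t)=A).
$$
Outside these intervals, $y(t)$ and $\Pr(W(t)=A)$ are both zero. Multiplying by the rates, we obtain (\ref{eq:jumps}) for $A$, which supplies the induction hypothesis for the smaller sets.

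For $A=[n]$, which starts the induction, the same argument applies on $\{y>0\}=[0,t_1)$ with $a=0$ and $y(0)=1$. The probability of $W(t)=\varnothing$ follows by subtraction. Each jump time has a conditional density given the past, so the vector of lifetimes is absolutely continuous.
\end{proof}

Note that $q$ depends only on the distribution of the failure order.

\begin{theorem}\label{thm:order}
A probability distribution on the $n!$ orders is the distribution of the failure order of some vector with exchangeable states if and only if its function $q$ is everywhere positive. In that case the vector can be chosen absolutely continuous.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:floor}. Conversely, assume that $q>0$. For an order $\sigma$ with successive sets of survivors $[n]=A_0\supset\cdots\supset A_n=\varnothing$, put
$$
F_{\sigma,k}(t)=t+\varepsilon\,t(1-t)\sum_{j=k}^{n-1}\frac{1}{q(A_j)}\,,\qquad k\in[n],\ t\in[0,1].
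$$
Choose $\varepsilon>0$ so small that all these functions have positive derivatives, and set $F_{\sigma,0}=1$ and $F_{\sigma,n+1}=0$. Apply Lemma~\ref{lem:real} to $\mu_t(A_k)=F_{\sigma,k}(t)-F_{\sigma,k+1}(t)$, which is positive on $(0,1)$, with the flow $F'_{\sigma,k}$ on the edge $A_{k-1}\to A_k$ and zero on all other edges. We obtain an absolutely continuous vector whose failure order is $\sigma$.

Now draw $\sigma$ from the given distribution. A set $A\neq\varnothing,[n]$ lies on the chain of $\sigma$ with probability $q(A)$. Therefore $\Pr(W(t)=A)=\varepsilon\,t(1-t)$, and the states are exchangeable.
\end{proof}

\begin{remark}
For any $\phi\in\Phi_n$, it follows that every probability vector $\bp$ with the same support as $\bs$ is the probability signature under some vector with exchangeable states. Indeed, it suffices to give probability $p_k/(n!\,s_k)>0$ to each order for which $K=k$.
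\end{remark}

\section{Probability signatures compatible with given reliabilities}

We now show that Proposition~\ref{prop:floor} identifies the right quantity, whatever the given reliabilities are. Throughout this section, $X$ has exchangeable states and a continuous marginal c.d.f.\ $G$, necessarily common to all components.

We may assume that the marginals are uniform on $(0,1)$. Indeed, the quantile function $G^{-1}$ is strictly increasing and $G^{-1}(G(X_i))=X_i$ almost surely. Hence $G$ and $G^{-1}$ preserve failure orders and overlaps, and they carry mimics to mimics. After this reduction, $X_{k:n}$ has a density $f_k\leqslant n$, and the distribution $\mu_t$ of $W(t)$ is Lipschitz in $t$, with
$$
\mu_t'(A)=\big(f_k(t)-f_{k+1}(t)\big)\big/\tbinom nk,\qquad A\in\cL_k,
$$
where $f_0=f_{n+1}=0$.

\begin{proposition}\label{prop:flows}
For every flow $J$ for $(\mu_t)$, there is an absolutely continuous mimic of $X$ satisfying (\ref{eq:jumps}). Conversely, (\ref{eq:jumps}) defines a flow for every mimic of $X$. In both cases $q(A)=\int_0^1\Jout_t(A)\,dt$ for $A\neq\varnothing$.
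\end{proposition}

\begin{proof}
For a mimic, the left-hand side of (\ref{eq:jumps}) is dominated by Lebesgue measure. Counting entrances into $A$ and exits from $A$ gives (\ref{eq:flow}) and the formula for $q$.

It remains to show that every flow satisfies the hypothesis of Lemma~\ref{lem:real}. Let $0\leqslant k<n$. Summing (\ref{eq:flow}) over $\cL_0\cup\cdots\cup\cL_k$ gives $\sum_{A\in\cL_k}\Jout_t(A)=f_{k+1}(t)$. By exchangeability, for every $A\in\cL_k$ the zero set of $\mu_t(A)$ is $Z=\{t:\Pr(N(t)=k)=0\}$. So it suffices to prove that $\Pr(X_{k+1:n}\in Z)=0$ (compare \cite{JR}).

Almost surely, the nonempty open interval $(X_{k:n},X_{k+1:n})$, where $X_{0:n}=0$, misses a given countable dense subset of $Z$, and hence misses $Z$. If its right endpoint belongs to $Z$, it is then one of the countably many points of $Z$ that are isolated from the left. This has probability zero.
\end{proof}

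Fix $k\in[n-1]$. A \emph{triple} is a chain $B\supset A\supset C$ with $B\in\cL_{k-1}$, $A\in\cL_k$, and $C\in\cL_{k+1}$. A \emph{bridge} is a random triple $(\sB,\sA,\sC)$ in which $\sB$ and $\sC$ are each uniformly distributed. A uniformly chosen triple is a bridge, but in general $\sA$ need not be uniform.

\begin{lemma}\label{lem:bridge}
For every bridge, there is a mimic of $X$ with
$$
q(A)=\frac{1-\omega_k}{\binom nk}+\omega_k\Pr(\sA=A),\qquad A\in\cL_k.
$$
\end{lemma}

\begin{proof}
Let $J^0$ be the flow that divides $f_j(t)$ equally among the edges from $\cL_{j-1}$ to $\cL_j$, for each $j\in[n]$. Let $\pi(e)$ and $\pi_0(e)$ be the probabilities that an edge $e$ is used by the given bridge and by the uniform triple, respectively. Put
$$
J_t(e)=J^0_t(e)+\min\big(f_k(t),f_{k+1}(t)\big)\,\big(\pi(e)-\pi_0(e)\big).
$$
On the edges that occur in triples, $J^0_t(e)$ is $f_k(t)\pi_0(e)$ or $f_{k+1}(t)\pi_0(e)$, so $J\geqslant 0$. The added term changes neither the outflow of a set in $\cL_{k-1}$ nor the inflow of a set in $\cL_{k+1}$. At $A\in\cL_k$, it changes both the inflow and the outflow by $\min(f_k,f_{k+1})\big(\Pr(\sA=A)-1/\binom nk\big)$. Thus $J$ is a flow, and Proposition~\ref{prop:flows} applies.
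\end{proof}

\begin{remark}\label{rem:floor}
For each $A\in\cL_k$, some mimic attains equality in (\ref{eq:floor}). Indeed, exactly two sets lie strictly between the ends of a triple. Choose a uniform triple and, whenever its middle set is $A$, replace it by the other one. This gives a bridge that avoids $A$.
\end{remark}

To approach the upper bound in (\ref{eq:main}), we need a bridge whose middle set almost always falls in a small family, although both of its ends are exactly uniform. The following lemma provides one. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sparse}
If $d=\min(k,n-k)>16$, there are a family $\cS\subseteq\cL_k$ and a bridge such that
$$
\Pr(\sA\in\cS)-|\cS|\big/\tbinom nk\geqslant 1-3\,(16/d)^{1/3}.
$$
\end{lemma}

\begin{theorem}\label{thm:main}
Assume that $X$ has exchangeable states and continuous marginals. Let $k\in[n-1]$ and $d=\min(k,n-k)$. Then $|\oP_k-\oS_k|\leqslant\omega_k$ for every coherent system and every mimic of $X$. Moreover, there are a coherent system, always failing at the $k$th or $(k+1)$th failure, and a mimic of $X$ with an absolutely continuous copula, for which
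$$
\oP_k-\oS_k\geqslant\max\big\{\tfrac14\,,\,1-8\,d^{-1/3}\big\}\,\omega_k\,.
$$
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:floor}. Put $L=\binom nk\geqslant 3$. For $\cS\subseteq\cL_k$, let $\phi(A)=1$ if $|A|>n-k$ or $A\in\cS$, and $\phi(A)=0$ otherwise. This function is nondecreasing. If it does not depend on its $i$th variable, then $\cS=\{A\in\cL_k:i\notin A\}$. Hence $\phi\in\Phi_n$ whenever $|\cS|\neq\binom{n-1}{k-1}$. By (\ref{eq:tails}) and Lemma~\ref{lem:bridge}, each bridge gives a mimic with
$$
\oP_k-\oS_k=\omega_k\,\Gamma,\qquad\text{where}\quad\Gamma=\Pr(\sA\in\cS)-|\cS|/L.
$$

We first obtain $\Gamma\geqslant 1/4$. Choose a uniform triple and switch its middle set whenever this moves it from outside $\cS$ into $\cS$. Then $\Gamma$ is the probability of a switch. Its average over all families of size $h$ is $h(L-h)/(L(L-1))$, which is at least $1/4$ when $|h-L/2|\leqslant\sqrt L/2$. At least two integers $h$ satisfy this inequality, so we can take $h\neq\binom{n-1}{k-1}$.

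To obtain $\Gamma\geqslant 1-8d^{-1/3}$, we may assume that $d>512$. Take the family and the bridge of Lemma~\ref{lem:sparse}, and add one set to $\cS$ if $|\cS|=\binom{n-1}{k-1}$. This lowers $\Gamma$ by at most $1/L\leqslant 1/d$, and $3(16/d)^{1/3}+1/d<8d^{-1/3}$.
\end{proof}

By \cite[Thm.~8]{MMW}, for a vector with exchangeable states, formula (\ref{eq:sam}) holds with $\bp$ in place of $\bs$ for all $\phi\in\Phi_n$ if and only if $\bp=\bs$ for all $\phi\in\Phi_n$. Theorem~\ref{thm:main} therefore tells us exactly when the reliabilities guarantee this second representation.

\begin{corollary}
Assume that $X$ has exchangeable states and continuous marginals. The following are equivalent.
\begin{enumerate}
\item[$(i)$] We have $\bp=\bs$ for every coherent system and every mimic of $X$.
\item[$(ii)$] Formula (\ref{eq:sam}) holds with $\bp$ in place of $\bs$ for every coherent system and every mimic of $X$.
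\item[$(iii)$] For every $k\in[n-1]$, the distributions of $X_{k:n}$ and $X_{k+1:n}$ are mutually singular.
\end{enumerate}
\end{corollary}

\section{Lifetimes that mimic i.i.d.\ lifetimes}

We now specialize to the mimics of a vector $U$ of continuous i.i.d.\ lifetimes, which we take to be uniform on $(0,1)$. At each fixed time the component states are then independent, and $N(t)$ is binomial with parameters $n$ and $t$.

Here $f_k-f_{k+1}$ is the derivative of the unimodal function $\binom nk t^k(1-t)^{n-k}$. Hence $1-\omega_k=\int(f_k-f_{k+1})^+$ is the maximum of that function:
\begin{equation}\label{eq:iid}
1-\omega_k=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
\end{equation}
For $k=\lfloor n/2\rfloor$ this is $O(n^{-1/2})$, and Theorem~\ref{thm:main} gives the following result.

\begin{corollary}\label{cor:singular}
Let $k=\lfloor n/2\rfloor$. There are a coherent system and an absolutely continuous mimic of $U$ with $s_k=1-O(n^{-1/3})$ and $p_{k+1}=1-O(n^{-1/3})$.
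\end{corollary}

In this corollary almost all the mass is moved, but only by one step. To measure how far it can be moved, we use the Wasserstein distance
$$
\Delta(\bp,\bs)=\sum_{k=1}^{n-1}|\oP_k-\oS_k|.
$$
Proposition~\ref{prop:floor} gives only the bound $\sum_k\omega_k\sim n$, and a different construction is needed to find the true order. The idea is to let a few components fail at moments when the number of other failures has a prescribed distribution, and to compensate by adjusting the failure rates of the others.

Let $1\leqslant m<n$ and $r=n-m$. For $Y\subseteq[m]$, put $u_t(Y)=(1-t)^{|Y|}t^{m-|Y|}$. Give an edge $e\colon Y\to Y\setminus\{i\}$ the weight $c_t(e)=u_t(Y)/(1-t)$. We then have
\begin{equation}\label{eq:weights}
\sum_{e\text{ into }Y}c_t(e)=\frac{m-|Y|}{t}\,u_t(Y),\qquad\sum_{e\text{ out of }Y}c_t(e)=\frac{|Y|}{1-t}\,u_t(Y),
\end{equation}
and the difference of these two sums is $u_t'(Y)$. Put also
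$$
b_t(j)=\binom rj t^j(1-t)^{r-j},\qquad g_t(j)=\frac{d}{dt}\sum_{l\geqslant j}b_t(l)=\frac jt\,b_t(j).
$$

\begin{lemma}\label{lem:block}
For each edge $e$ of $2^{[m]}$, let $\nu_{t,e}$ be a distribution on $\{0,\ldots,r\}$ depending measurably on $t$, and put $D_{t,e}(j)=\sum_{l\geqslant j}\big(b_t(l)-\nu_{t,e}(l)\big)$. Assume that
$$
H_t(Y,j)=u_t(Y)\,g_t(j)+\sum_{e\text{ into }Y}c_t(e)D_{t,e}(j)-\sum_{e\text{ out of }Y}c_t(e)D_{t,e}(j)
$$
is nonnegative for all $t\in(0,1)$, $Y\subseteq[m]$, and $j\in[r]$. Then $U$ has an absolutely continuous mimic with the following property: the probability that $W\cap[m]$ jumps along $e$ in $dt$, while exactly $j$ of the other components have failed, is $c_t(e)\,\nu_{t,e}(j)\,dt$.
\end{lemma}

\begin{proof}
For $Y\subseteq[m]$ and $Z\subseteq[n]\setminus[m]$ with $|Z|=r-j$, define
$$
J_t(Y\cup Z,i)=
\begin{cases}
c_t(e)\,\nu_{t,e}(j)\big/\binom rj, & \text{if $i\in Y$ and $e$ is the edge $Y\to Y\setminus\{i\}$},\\[1ex]
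H_t(Y,j+1)\big/\big((r-j)\binom rj\big), & \text{if $i\in Z$}.
\end{cases}
$$
These functions are bounded and nonnegative. Since $H_t(Y,0)=H_t(Y,r+1)=0$, the net inflow at $Y\cup Z$, multiplied by $\binom rj$, is
$$
\sum_{e\text{ into }Y}c_t(e)\,\nu_{t,e}(j)-\sum_{e\text{ out of }Y}c_t(e)\,\nu_{t,e}(j)+H_t(Y,j)-H_t(Y,j+1).
$$
The terms containing $\nu_{t,e}$ cancel, leaving $u_t(Y)\,b_t'(j)+u_t'(Y)\,b_t(j)$. This is the derivative of $\binom rj\mu_t(Y\cup Z)$. So $J$ is a flow, and Proposition~\ref{prop:flows} applies.
\end{proof}

Put $w(t)=\sqrt{n\,t(1-t)\log n}$. The next proposition shows that, away from $t=0$ and $t=1$, the rank of a failure occurring at time $t$ is confined to the window $nt\pm w(t)$, and that for a few components it can be placed anywhere in this window.

\begin{proposition}\label{prop:window}
Fix $\eta\in(0,1)$ and $\delta\in(0,1/2)$, put $I=[\delta,1-\delta]$, and let $n\to\infty$.
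\begin{enumerate}
\item[$(a)$] Uniformly over all mimics of $U$, with probability $1-o(1)$ we have $|N(t)-nt|\leqslant(1+\eta)\,w(t)$ for all $t\in I$.
\item[$(b)$] Let $m=n^{o(1)}$ and let $\kappa=\kappa_n\colon I\to\mathbb{Z}$ be a Borel function with $|\kappa(t)-nt|\leqslant(1-\eta)\,w(t)$. Then $U$ has an absolutely continuous mimic for which, with probability $1-o(1)$, we have $N(X_i)=\kappa(X_i)$ for all $i\in[m]$ such that $X_i\in I$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(a)$ Divide $I$ by $O(\sqrt n)$ points into intervals of length at most $n^{-1/2}$. At each of these points, Bernstein's inequality gives
$$
\Pr\big(|N(t)-nt|>(1+\eta/2)\,w(t)\big)\leqslant n^{-(1+\eta/2)^2/2+o(1)}.
$$
The sum of these probabilities is $o(1)$. Between two consecutive points, $N$ is monotone, while $nt$ and $w(t)$ vary by $O(\sqrt n)=o(\min_I w)$. The assertion follows.

$(b)$ For $t\in I$, let $V_t$ be the set of integers $j$ with $|j-rt|\leqslant(1-\eta/2)\,w(t)$. By Stirling's formula, uniformly for $t\in I$ and $j\in V_t$,
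$$
g_t(j)=(1+o(1))\sqrt{\frac{r}{2\pi t(1-t)}}\,\exp\Big(-\frac{(j-rt)^2}{2rt(1-t)}\Big)\geqslant n^{(1-(1-\eta/2)^2)/2-o(1)}.
$$
In particular, $g_t(j)\geqslant m/\delta$ for large $n$. For an edge $e$ out of $Y$, the integer $a_{t,e}=\kappa(t)-(m-|Y|+1)$ belongs to $V_t$ for large $n$. Let $\nu_{t,e}$ be obtained from $b_t$ by moving all the mass of $V_t$ to $a_{t,e}$. For $t\notin I$, let $\nu_{t,e}=b_t$.

We have $|D_{t,e}(j)|\leqslant 1$, and $D_{t,e}(j)=0$ unless $t\in I$ and $j\in V_t$. In the latter case (\ref{eq:weights}) gives $H_t(Y,j)\geqslant u_t(Y)\,(g_t(j)-m/\delta)\geqslant 0$. Thus Lemma~\ref{lem:block} applies.

If component $i\in[m]$ fails at a time $t\in I$ along the edge $e$, then $N(t)=\kappa(t)$ exactly when $a_{t,e}$ components outside $[m]$ have failed. By Hoeffding's inequality,
$$
\Pr\big(X_i\in I,\ N(X_i)\neq\kappa(X_i)\big)\leqslant\sup_{t\in I}\sum_{j\notin V_t}b_t(j)\leqslant 2\,n^{-\delta(1-\delta)/2}.
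$$
We conclude by summing over $i\in[m]$.
\end{proof}

\begin{theorem}\label{thm:wass}
For every coherent system and every mimic of $U$,
\begin{equation}\label{eq:wass}
\Delta(\bp,\bs)\leqslant\tfrac12\sqrt{n\log(4n)}+\tfrac32\sqrt n+1.
\end{equation}
Conversely, there are coherent systems and absolutely continuous mimics of $U$ for which
$$
\Delta(\bp,\bs)\geqslant\sum_{k=1}^n k\,(p_k-s_k)\geqslant\big(\tfrac12-o(1)\big)\sqrt{n\log n}\,.
$$
\end{theorem}

\begin{proof}
Let $\ell=\lceil\sqrt n\,\rceil$ and $M=\max_{0<j<\ell}|N(j/\ell)-nj/\ell|$. Since $N$ is monotone and $K=N(T)$, we have $|K-nT|\leqslant M+\sqrt n$. Hoeffding's bound $\E\,e^{\lambda(N(t)-nt)}\leqslant e^{n\lambda^2/8}$ gives $\E\,e^{\lambda M}\leqslant 2\sqrt n\,e^{n\lambda^2/8}$ for $\lambda>0$. Applying Jensen's and Markov's inequalities and optimizing in $\lambda$, we obtain
\begin{equation}\label{eq:M}
\E M\leqslant\tfrac12\sqrt{n\log(4n)},\qquad\Pr\big(M>\sqrt{n\log n}\,\big)\leqslant 2\,n^{-3/2}.
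\end{equation}
By (\ref{eq:sam}), $T$ is distributed as $U_{K':n}$, where $K'$ has distribution $\bs$ and is independent of $U$. The variable $U_{k:n}$ has mean $k/(n+1)$ and variance at most $1/(4n)$, so $\E|K'-nU_{K':n}|\leqslant 1+\sqrt n/2$. The triangle inequality for the Wasserstein distance, applied through the distribution of $nT$, now gives (\ref{eq:wass}).

For the converse, let $m$ be odd, with $m\to\infty$ and $m=n^{o(1)}$. Consider the coherent system
$$
\phi(\mathbf{x})=\operatorname{maj}(x_1,\ldots,x_m)\wedge(x_{m+1}\vee\cdots\vee x_n).
$$
Fix $\eta\in(0,1)$ and take the mimic of Proposition~\ref{prop:window}$(b)$ with $\delta=1/4$ and $\kappa(t)=\lfloor nt+(1-\eta)\,w(t)\rfloor$. The median of $X_1,\ldots,X_m$ and the maximum of $X_{m+1},\ldots,X_n$ each have the same distribution as under $U$. They therefore tend in probability to $1/2$ and $1$, respectively. Hence, with probability $1-o(1)$, the lifetime $T$ is that median and $K=\kappa(T)$. It follows that
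$$
\frac{K-nT}{\sqrt{n\log n}}\longrightarrow\frac{1-\eta}{2}\qquad\text{in probability}.
$$
The absolute value of this ratio never exceeds $\sqrt n$ and, by (\ref{eq:M}), exceeds $2$ with probability at most $2n^{-3/2}$. So its expectation has the same limit. Finally, (\ref{eq:sam}) gives $\sum_k k\,s_k=(n+1)\,\E T$, whence
$$
\sum_{k=1}^{n-1}(\oP_k-\oS_k)=\sum_{k=1}^n k\,(p_k-s_k)=\E(K-nT)-\E T=\Big(\frac{1-\eta}{2}+o(1)\Big)\sqrt{n\log n}\,.
$$
It remains to let $\eta$ tend to zero sufficiently slowly.
\end{proof}

The same constructions also give exact answers for fixed $n$.

\begin{example}
Let $\phi(\mathbf{x})=x_1\wedge(x_2\vee\cdots\vee x_n)$, so that $s_1=1/n$ and $p_1=\Pr(X_1=X_{1:n})$. Over the mimics of $U$, the exact range of $p_1$ is
$$
\frac1n\Big(1-\frac1n\Big)^{n-1}\leqslant p_1\leqslant 1-\Big(1-\frac1n\Big)\,n^{-1/(n-1)}.
$$
The lower endpoint is given by (\ref{eq:floor}), (\ref{eq:iid}), and Remark~\ref{rem:floor}. The upper endpoint is the integral of $\min\{1,n(1-t)^{n-1}\}$, which dominates the density of $\Pr(X_1=X_{1:n}\in dt)$.

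To attain it, take $m=1$ in Lemma~\ref{lem:block} and put $R_j=\sum_{l\geqslant j}b_t(l)-(1-t)\,g_t(j)$. We have $R_0=1$, $R_n=0$, and $R_j-R_{j+1}=b_t(j)\,(n-j/t)$. Thus $R_j$ first decreases and, if it then increases, stays nonpositive. The numbers $\max(R_j,0)$ are therefore the tails $\sum_{l\geqslant j}\nu_t(l)$ of a distribution $\nu_t$. For the unique edge $e$ we have $c_t(e)=1$ and $0\leqslant D_{t,e}(j)\leqslant(1-t)\,g_t(j)$, so $H\geqslant 0$. Moreover, $\nu_t(0)=\min\{1,n(1-t)^{n-1}\}$, as required. Intermediate values are obtained by mixing.

For $n=3$, the structure signature is $(1/3,2/3,0)$, while $p_1$ takes every value between $4/27\approx 0.148$ and $1-2\sqrt3/9\approx 0.615$.
\end{example}

\begin{remark}
It is essential that each reliability involves a single time. Joint reliabilities of two systems, as considered in \cite{MMNP}, determine the distributions of the pairs $(W(t),W(t'))$. These in turn determine $q$, since for $A\neq\varnothing$ the sum $\sum_{j\geqslant 1}\Pr\big(W(jh)=A\neq W((j+1)h)\big)$ tends to $q(A)$ as $h\downarrow 0$.
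\end{remark}

\appendix
\section{}\label{app}

This appendix contains the proof of Lemma~\ref{lem:sparse}. We show by duality that a random family $\cS$ works, using the standard symmetrization and contraction method for empirical processes. We need the following form of the contraction inequality of Ledoux and Talagrand \cite[Chap.~4]{LT} (see \cite[Lemma~26.9]{SB}): if the $\theta_i$ are independent uniform signs, $V$ is a finite set of real vectors, and $\psi$ is $c$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\max_{y\in V}\sum_i\theta_i\,\psi(y_i)\leqslant c\;\E\max_{y\in V}\sum_i\theta_i\,y_i\,.
\end{equation}

Put $\rho=(16/d)^{1/3}<1$ and include each member of $\cL_k$ in $\cS$ independently with probability $\rho$. Let $\zeta(A)=1/\rho$ for $A\in\cS$ and $\zeta(A)=0$ otherwise, so that $\E\,\zeta(A)=1$ and $\E\,\zeta(A)^2=1/\rho$. We write $\langle\,\cdot\,\rangle$ for the uniform average over all triples $(B,A,C)$.

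For a fixed $\cS$, let $\tau$ be the minimum of $\Pr(\sA\notin\cS)$ over all bridges. This is the value of a feasible transportation problem from $\cL_{k-1}$ to $\cL_{k+1}$, with one arc for each triple and costs in $\{0,1\}$. The constraint matrix is totally unimodular, so the dual problem has an integral optimal solution \cite[Chap.~19]{Sch}. Thus there are integer-valued functions $u$ on $\cL_{k-1}$ and $v$ on $\cL_{k+1}$ such that
$$
\tau=\langle v(C)-u(B)\rangle\qquad\text{and}\qquad v(C)-u(B)\leqslant\mathrm{Ind}(A\notin\cS)\quad\text{for every triple}.
$$
The difference $v(C)-u(B)$ is positive only when it equals $1$, and then $\zeta(A)=0$. Therefore
$$
\tau\leqslant\big\langle(1-\zeta(A))\,\mathrm{Ind}\big(v(C)=u(B)+1\big)\big\rangle.
$$
If $(\epsilon_y)_{y\in\mathbb{Z}}$ are independent uniform signs, the last indicator is the expectation of $\epsilon_{u(B)+1}\,\epsilon_{v(C)}$. It follows that
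$$
\tau\leqslant\max_{a,b}\big\langle(1-\zeta(A))\,a(B)\,b(C)\big\rangle=\max_{a,b}\big\langle(1-\zeta(A))\,\bar a(A)\,\bar b(A)\big\rangle.
$$
Here $a$ and $b$ range over the $\{-1,1\}$-valued functions on $\cL_{k-1}$ and $\cL_{k+1}$, and $\bar a(A)$ and $\bar b(A)$ are their averages over $B\supset A$ and $C\subset A$, respectively. The equality holds because the ends of a uniform triple are independent given its middle set.

The set over which the maximum is taken no longer depends on $\cS$. Replace the constant $1$ by the expectation of an independent copy $\zeta'(A)$ of $\zeta(A)$, and apply Jensen's inequality. The variables $\zeta'(A)-\zeta(A)$ are independent and symmetric, so they may be multiplied by independent uniform signs $\theta_A$. This yields
$$
\E\,\tau\leqslant 2\,\E\max_{a,b}\big\langle\theta_A\,\zeta(A)\,\bar a(A)\,\bar b(A)\big\rangle.
$$
Write $\bar a\bar b=z_+^2-z_-^2$, where $z_\pm=(\bar a\pm\bar b)/2\in[-1,1]$. Conditionally on $\cS$, apply (\ref{eq:contr}) to each of the two resulting sums over $A\in\cS$, with $\psi(z)=\pm\min(z^2,1)$ and $c=2$. We obtain
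\begin{align*}
\E\,\tau&\leqslant 4\,\E\max_{a,b}\big\langle\theta_A\,\zeta(A)\,z_+(A)\big\rangle+4\,\E\max_{a,b}\big\langle\theta_A\,\zeta(A)\,z_-(A)\big\rangle\\
&=4\,\E\max_a\big\langle\theta_A\,\zeta(A)\,a(B)\big\rangle+4\,\E\max_b\big\langle\theta_A\,\zeta(A)\,b(C)\big\rangle.
\end{align*}
The maximum over $a$ is the average over $B\in\cL_{k-1}$ of
$$
\Big|\frac{1}{n-k+1}\sum_{A\in\cL_k,\ A\subset B}\theta_A\,\zeta(A)\Big|,
$$
a variable whose second moment is $1/(\rho(n-k+1))\leqslant 1/(\rho d)$. The maximum over $b$ is treated in the same way, each $C$ having $k+1>d$ supersets in $\cL_k$. Hence
$$
\E\Big(\tau+|\cS|\big/\tbinom nk\Big)\leqslant\frac{8}{\sqrt{\rho d}}+\rho=3\rho.
$$
Some family $\cS$ thus satisfies $\tau+|\cS|/\binom nk\leqslant 3\rho$, and a bridge attaining $\tau$ has the required property.\qed

\end{document}
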